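# Exact convex morphology with $r^{o(1)}$ min/max gates per pixel, up to dimension three

Claude

*Autonomous unpublished manuscript*

## Abstract

Binarizing a morphological neural network leaves dilations and erosions, which can be evaluated with unions and intersections alone. A rectangle needs a constant number of such gates per pixel, but the classical exact schemes for a disk of radius $r$ need a power of $r$. We prove that in dimension at most three, for every $\varepsilon>0$, the dilation and the erosion by any convex structuring element of radius $r$ are computed exactly by a fixed circuit with $O(r^\varepsilon)$ min/max gates per pixel and depth $O(\log^2 r)$. The same circuit serves for binary and flat gray-scale morphology. The bound also holds for balls and ellipsoids in every fixed dimension. For general convex shapes it fails from dimension four on, where $\lfloor r^{1/4}\rfloor$ min/max gates per pixel can be necessary. Our circuits are spatially periodic, and they become convolutional networks when fixed mask channels are allowed. The constants depend on $\varepsilon$ and on the dimension, and are not explicit.

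## 1. Introduction

The cost of a dilation by a large structuring element (SE) is an old question in Mathematical Morphology. For segments and rectangles, van Herk [12] and Gil and Werman [11] use a number of maxima per pixel that does not depend on the size. Other shapes are treated by decomposing the SE into smaller ones [24]. This works poorly for round shapes, so disks and balls are often replaced by polygons and polyhedra [2]. The standard exact methods follow the contour of the SE [23] or split it into chords [22], and their cost per pixel grows like $r^{D-1}$ for a ball of radius $r$ in dimension $D$. Binary images can be dilated faster by distance transforms [16] or fast convolution [15], but these methods bring arithmetic back. To our knowledge, no exact min/max scheme of cost $r^{o(1)}$ was known even for the disk.

Aouad and Talbot [3, 4] introduced the Binary Morphological Neural Network (BiMoNN). They characterized when one of its Binary Structuring Element (BiSE) neurons is *activated*, that is, equivalent to a dilation or an erosion. One purpose of this binarization is to run the network cheaply on morphological hardware. Their theory identifies the operator that a neuron computes, but leaves aside the number of elementary operations it needs. We determine the dimensions in which this number is subpolynomial for all convex SEs. The construction uses intersections to accelerate a dilation, although a dilation is defined by unions only.

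The paper contains the following results:

- In §2, we define the model and state the dichotomy: the worst-case cost of a convex SE is $r^{o(1)}$ if and only if $D\le 3$. Balls have cost $r^{o(1)}$ in every fixed dimension.
- In §3, we give the construction. Different parts of the boundary of the SE share one subcircuit, and the image itself selects the part that is evaluated.
- In §4, we rewrite the circuits as BiMoNNs with fixed mask channels.
- In §5, we give the obstruction in dimension four. We also show that classical decompositions cannot reach our bound for the disk, and that masks cannot be dropped for general convex SEs when translations have polynomial length.

The proofs are in Appendix A.

## 2. Cost of a Binarized Neuron

We identify a binary image $X\subset\mathbb Z^D$ with its indicator function. An SE is a finite nonempty set $S\subset\mathbb Z^D$. It has *radius at most $r$* if $S\subset[-r,r]^D$, where $r\ge2$ is an integer. It is *convex* if $S=K\cap\mathbb Z^D$ for a closed convex set $K$. Dilation and erosion are
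$$
(X\oplus S)(z)=\bigvee_{s\in S}X(z-s),\qquad (X\ominus S)(z)=\bigwedge_{s\in S}X(z+s).
$$

### 2.1 Min/max circuits

**Definition 2.1 (Cost).** A *circuit* is an acyclic network of two-input gates $\wedge=\min$ and $\vee=\max$, with unrestricted fan-out. For a finite nonempty window $\Omega\subset\mathbb Z^D$, let $G(S,\Omega)$ be the least number of gates in a circuit that computes all the values $(X\oplus S)(z)$, $z\in\Omega$, from the pixels of an arbitrary binary image $X$. We set
$$
\operatorname{cost}(S):=\inf_\Omega\ G(S,\Omega)/|\Omega| .
$$

The wiring depends on $S$ and not on the image. A large image is processed by repeating the circuit over a tiling, as in [11, 12]. Exchanging the two kinds of gates in a circuit for $-S$ gives the erosion by $S$.

**Gray-scale inputs.** Minimum and maximum commute with thresholding. Hence the same circuit, applied to a real-valued image $I$, returns the flat dilation $\max_{s\in S}I(z-s)$. The number of gates does not depend on the number of gray levels.

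### 2.2 Convex structuring elements

**Definition 2.2 (Admissible set).** A closed convex set $K\subset\mathbb R^D$ is *admissible* if $D\le3$, or if $K=\{Q\le0\}$ for a convex polynomial $Q$ of degree at most two. An SE is admissible if it equals $K\cap\mathbb Z^D$ for an admissible $K$.

The set $K$ may be unbounded, empty, or without interior. Admissibility is preserved by invertible affine maps and by hyperplane sections.

**Theorem 2.3 (Convex dilations).** *For every $D\geq1$ and $\varepsilon>0$ there is a constant $C$ with the following property. If $S\subset\mathbb Z^D$ is admissible and has radius at most $r$, then the dilation and the erosion by $S$ on the window $\{0,\dots,2r-1\}^D$ are computed by circuits with at most $Cr^{D+\varepsilon}$ gates and depth at most $C\log^2r$. In particular, $\operatorname{cost}(S)\le Cr^\varepsilon$.*

**Theorem 2.4 (Dimension four).** *For every $D\ge4$ and $r\ge2$, there is a convex SE $S\subset\mathbb Z^D$ of radius at most $r$ with $\operatorname{cost}(S)\ge\lfloor r^{1/4}\rfloor$.*

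Thus the largest cost of a convex SE of radius at most $r$ is $r^{o(1)}$ exactly when $D\le3$. In these dimensions no smoothness, symmetry or short description of the SE is assumed.

## 3. Folding

Consider a disk, and cut its boundary into $k$ arcs. Each arc fits in a rectangle with sides of order $r/k$ and $r/k^2$. On a window of side $r$, each arc therefore produces about $k^3$ subproblems, each $k^3$ times smaller than the original. A plain recursion multiplies the work by $k$ at every level and ends with a cost of about $r^{2/3}$. We remove this factor by letting subproblems from different arcs use the same gates.

### 3.1 Sharing a subcircuit

**Definition 3.1 (Task, programmable circuit).** For finite $A,B\subset\mathbb Z^D$ and $K\subset\mathbb R^D$, the *task* $(A,B,K)$ is the Boolean map
$$
(x_a)_{a\in A}\longmapsto (y_b)_{b\in B},\qquad y_b=\bigvee\{x_a: a\in A,\ a+b\in K\}.
$$
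A *programmable circuit* $U(x,\pi)$ is a circuit without constants whose inputs are divided into data $x$ and program $\pi$. It *executes* a task with the program $\pi$ if it computes this map after the elements of $A$ are assigned to distinct data inputs, the elements of $B$ are assigned to distinct outputs, and the remaining data inputs are set to $0$.

The same program then executes every task obtained by shrinking $A$ and $B$. It also executes $(A-\alpha,B-\beta,K-\alpha-\beta)$ for all $\alpha,\beta\in\mathbb Z^D$.

**Lemma 3.2 (Folding).** *Let $(A_i,B_i,K)$, $i\in I$, be finitely many tasks such that*
$$
A_i+B_j\subset K\quad\text{whenever } i\ne j. \tag{1}
$$
*Suppose that $U$ executes the $i$-th task with the program $\pi_i$. Let $x^{(i)}$ be the corresponding data vector, and put*
$$
\sigma_i:=\bigvee_{a\in A_i}x_a,\qquad 
\zeta:=U\Big(\bigvee_i x^{(i)},\ \bigvee_i(\sigma_i\wedge\pi_i)\Big),
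$$
*with coordinatewise operations. For $b\in B_i$, let $\zeta_{i,b}$ be the output assigned to $b$ in the $i$-th task. Then*
$$
\zeta_{i,b}\vee\bigvee_{j\ne i}\sigma_j=\bigvee\Big\{x_a: a\in\bigcup_jA_j,\ a+b\in K\Big\}. \tag{2}
$$

When one task has a nonzero input, it gets $U$ for itself. When several do, $U$ receives a meaningless mixture, but (1) forces all the required outputs to be $1$. The lemma is related in spirit to Uhlig's sharing of one circuit between several inputs [21] and to Berkowitz's monotone simulation on a slice [9].

### 3.2 Covering the boundary

We obtain (1) from midpoints. For a boundary point $p$ of $K$ and a vector $m$, place the inputs near $p/2+m$ and the outputs near $p/2-m$. If the tasks for $p$ and $q$ use the same $m$, their cross sums lie near $(p+q)/2$. The same midpoint comparison underlies the non-crossing property in optimal transport [17]. We therefore need to divide $\partial K$ into few families of small pieces, with midpoints deep inside $K$ within each family.

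A *body* is a compact convex set with nonempty interior. It is *centered* if $M=-M$. Put $k_D:=136+2^D$.

**Proposition 3.3 (One scale).** *For every $D\ge1$ and integer $j_0\ge1$, there are $\delta>0$ and $j_1\ge j_0$ such that the following holds for every admissible $K$ and every body $R$. The set $\partial K\cap R$ is a finite union of pieces, each with a color $(j,k)\in\{j_0,\dots,j_1\}\times\{1,\dots,k_D\}$, such that:*

1. *a piece of color $(j,k)$ has a convex hull of volume at most $2^{-j}\operatorname{vol}R$;*
2. *if $p$ and $q$ belong to distinct pieces of the same color, then $\frac{p+q}2+\delta(R-R)\subset K$.*

We call $j$ the *type* of the color. This proposition is the source of the restriction on the dimension. In $\mathbb R^3$, after countably many planes are removed, a nonsmooth boundary point is joined by boundary segments to at most two other such points.

The margin $\delta$ may be very small compared with the pieces. However, when the proposition is applied repeatedly inside its own pieces, the loss caused by $\delta$ is paid only once. This gives a colored relative of the economic cap coverings of Bárány and Larman [6].

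**Proposition 3.4 (Many scales).** *For every $D\ge1$ and $\varepsilon>0$, there is $C\ge1$ such that the following holds for every power of two $g\ge2$, every admissible $K$ and every centered body $M$. The set $\partial K\cap3M$ is covered by at most $Cg^{1+\varepsilon}$ sets $p_i+M_i$, colored with at most $Cg^\varepsilon$ colors. Here $p_i\in\partial K\cap 3M$, the $M_i\subset M$ are centered bodies, and*
$$
\frac1{Cg}\le\frac{\operatorname{vol}M_i}{\operatorname{vol}M}\le\frac1g, \tag{3}
$$
$$
\frac{p_i+p_j}2+2M_i+2M_j\subset K\quad\text{if } i\ne j \text{ have the same color.} \tag{4}
$$

### 3.3 A universal circuit

A shared subcircuit must be able to execute several tasks, so the recursion has to be carried out on programmable circuits.

**Proposition 3.5 (Universal circuit).** *Fix $D\ge0$ and $\eta>0$. For every $N\ge2$, there is a programmable circuit $U_{D,N}$ with $N$ data inputs, $N$ outputs, $O(N^{1+\eta})$ gates and program inputs, and depth $O(\log^2N)$, with the following property. For every admissible $K\subset\mathbb R^D$ and every centered body $M$ such that $\Lambda=M\cap\mathbb Z^D$ has at most $N$ points, some program makes it execute $(\Lambda,\Lambda,K)$.*

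The programs stay short because all the tasks produced by one piece $p_i+M_i$ use the same program. Theorem 2.3 follows by taking a cube for $M$ and fixing the program.

## 4. Convolutional Form

We now restore weight sharing.

**Definition 4.1 (Masked network).** A *masked network* starts from the input image and from fixed periodic binary images, called masks. Each operation creates a channel, either by translating an earlier channel or by taking the union or the intersection of two earlier channels.

In the terms of [4], a translation is an activated BiSE with a one-point SE. Unions and intersections are activated Layer Union Intersection (LUI) units. A mask acts as a bias that depends periodically on the position.

**Proposition 4.2 (Masked realization).** *Fix $D$ and $\varepsilon>0$. The dilation and the erosion by an admissible SE of radius at most $r$ are computed, on all binary images over $\mathbb Z^D$, by masked networks with $O(r^\varepsilon)$ operations. The periods of the masks and the coordinates of the translations are at most $2r$ in absolute value.*

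Replacing the neurons one at a time gives the following consequence.

**Corollary 4.3 (BiMoNN compilation).** *Fix $D$ and $\varepsilon>0$. Consider a binarized BiMoNN with $m$ BiSE neurons, whose SEs are admissible and have radius at most $r$, and with $f$ connections entering its LUI units. It is equal to a masked network with $O(mr^\varepsilon+f)$ operations, together with the complementations it already contained.*

## 5. Lower Bounds

### 5.1 Rigid sets of vertices

The next proposition extends the wire-counting method for Boolean sums of Nechiporuk [19] and Mehlhorn [18]. Their hypothesis, the absence of large all-ones submatrices, fails for large convex SEs. We follow only selected entries of the matrix, tracing each through the circuit as in the argument of Karchmer and Wigderson [14].

**Proposition 5.1 (Rigidity).** *Let $V\subset S$ have at least two points, no three of them collinear. Suppose that for all $v,v'\in V$, possibly equal, and all $s,s'\in S$,*
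$$
s+s'=v+v'\quad\Longrightarrow\quad s\in[v,v']. \tag{5}
$$
*Then $\operatorname{cost}(S)\ge|V|/2$.*

Condition (5) holds for the vertices of a lattice polytope in which every two vertices span an edge. Such a polytope has at most four vertices in dimension three. In dimension four, cyclic polytopes have arbitrarily many, and they give Theorem 2.4.

### 5.2 Translation-invariant schemes

A classical decomposition writes $S$ as an expression built from one-point sets by unions and Minkowski sums. Evaluating the dilation along this expression costs one gate per pixel for each union.

**Proposition 5.2 (Decompositions and mask-free networks).** *Let $D=2$.*

1. *Every such expression for the digital disk $\{s\in\mathbb Z^2:\|s\|_2\le r\}$ contains $\Omega(r^{2/3})$ unions.*
2. *Fix $c\ge1$. Some convex SE of radius at most $r$ requires $\Omega(r^{2/3}/\log r)$ operations in every network without masks whose translations lie in $[-r^c,r^c]^2$.*

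The first item is the vertex-counting argument used for monotone formulas in [13], combined with [5]. The second is a counting argument.

### 5.3 Discussion

Theorem 2.3 is an asymptotic existence result. Its constants come from a compactness argument, and we claim no speed-up at practical radii. Theorem 2.4 concerns circuits without complementation, and says nothing against algorithms that use arithmetic or branching.

We do not know whether $r^\varepsilon$ can be replaced by a power of $\log r$. For the disk itself, we also do not know whether cost $r^{o(1)}$ is possible with unions alone, or in a network without masks.

## 6. Conclusion

In two and three dimensions, every binarized neuron with a convex SE can be evaluated exactly with a subpolynomial number of min/max gates per pixel. Approximating disks and balls by polytopes is therefore not needed to reach this cost. The dividing line lies between dimensions three and four, where a convex body first has arbitrarily many extreme points that are pairwise joined by edges. Explicit constructions with small constants are the natural next step.

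## References

[1] J. M. Aarts, R. J. Fokkink, H. Vermeer. Variations on a theorem of Lusternik and Schnirelmann. *Topology* 35, 1996.

[2] R. Adams. Radial decomposition of discs and spheres. *CVGIP: Graphical Models and Image Processing* 55, 1993.

[3] T. Aouad, H. Talbot. Binary morphological neural network. *ICIP*, 2022.

[4] T. Aouad, H. Talbot. A foundation for exact binarized morphological neural networks. arXiv:2401.03830, 2024.

[5] A. Balog, I. Bárány. On the convex hull of the integer points in a disc. *Symposium on Computational Geometry*, 1991.

[6] I. Bárány, D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 1988.

[7] A. Barvinok. *A Course in Convexity*. American Mathematical Society, 2002.

[8] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[9] S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

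[10] C. A. Rogers, G. C. Shephard. The difference body of a convex body. *Archiv der Mathematik* 8, 1957.

[11] J. Gil, M. Werman. Computing 2-D min, median, and max filters. *IEEE TPAMI* 15, 1993.

[12] M. van Herk. A fast algorithm for local minimum and maximum filters on rectangular and octagonal kernels. *Pattern Recognition Letters* 13, 1992.

[13] P. Hrubeš, A. Yehudayoff. Shadows of Newton polytopes. *Computational Complexity Conference*, 2021.

[14] M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics* 3, 1990.

[15] B. Kisacanin, D. Schonfeld. A fast thresholded linear convolution representation of morphological operations. *IEEE Transactions on Image Processing* 3, 1994.

[16] C. R. Maurer, R. Qi, V. Raghavan. A linear time algorithm for computing exact Euclidean distance transforms of binary images in arbitrary dimensions. *IEEE TPAMI* 25, 2003.

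[17] R. J. McCann. A convexity principle for interacting gases. *Advances in Mathematics* 128, 1997.

[18] K. Mehlhorn. Some remarks on Boolean sums. *Acta Informatica* 12, 1979.

[19] E. I. Nechiporuk. On a Boolean matrix. *Problemy Kibernetiki* 21, 1969.

[20] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.

[21] D. Uhlig. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Matematicheskie Zametki* 15, 1974.

[22] E. R. Urbach, M. H. F. Wilkinson. Efficient 2-D grayscale morphological transformations with arbitrary flat structuring elements. *IEEE Transactions on Image Processing* 17, 2008.

[23] M. Van Droogenbroeck, H. Talbot. Fast computation of morphological operations with arbitrary structuring elements. *Pattern Recognition Letters* 17, 1996.

[24] X. Zhuang, R. M. Haralick. Morphological structuring element decomposition. *Computer Vision, Graphics, and Image Processing* 35, 1986.

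## Appendix A. Proofs

### A.1 Standard tools

Write $\square=[-1,1]^D$, and let $M$ be a centered body. We use the following facts; see [7, 20] for background.

**(F1) Packing.** A subset $P$ of a translate of $tM$ is covered by at most $(1+2t)^D$ translates of $M$ centered in $P$. Indeed, take a maximal subset of $P$ with pairwise differences outside $M$. The translates of $M/2$ centered there are disjoint and lie in a translate of $(t+\frac12)M$.

**(F2) Volume and inclusion.** If $M'\subset M$ is a centered body and $\operatorname{vol}M'\ge\theta\operatorname{vol}M$, then $(\theta/D)M\subset M'$. Indeed, fix a direction. Let $h,h'$ be the half-widths of $M,M'$, and let $a$ be the volume of the central section of $M$ orthogonal to that direction. This section is the largest one, so $\operatorname{vol}M'\le2h'a$. Also $\operatorname{vol}M\ge2ha/D$. Hence $h'\ge\theta h/D$ in every direction.

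**(F3) Normalization.** By John's theorem, every body has an affine image inside $\square$ of volume at least $c_D>0$. Every body $R$ satisfies $\operatorname{vol}R\le\operatorname{vol}(R-R)\le4^D\operatorname{vol}R$ [10].

**(F4) Blaschke selection.** A sequence of nonempty compact convex subsets of $2\square$ has a subsequence converging in the Hausdorff metric. If $L_n\to L$, every compact subset of $\operatorname{int}L$ lies in $L_n$ for all large $n$.

**(F5) Flatness theorem.** There is a constant $f_D$ such that, if a body $R$ contains no point of $\mathbb Z^D$, some nonzero $w\in\mathbb Z^D$ satisfies $\max_{x,y\in R}w\cdot(x-y)\le f_D$.

**(F6) Routing [8].** Every permutation of $2^k$ slots is a product of $O(k)$ stages. Each stage exchanges some of the pairs of slots whose addresses differ in one given bit, and the sequence of these bits does not depend on the permutation.

An optional exchange is built from expressions $(x\wedge\pi)\vee(x'\wedge\pi')$ with two program bits $\pi,\pi'$. We add one program bit at each output to switch it off. This gives a *router*: a programmable circuit that realizes any partial injection from at most $N$ inputs to at most $N$ outputs, and sets the other outputs to $0$. It has $O(N\log N)$ gates and program inputs, and depth $O(\log N)$.

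### A.2 Proof of Lemma 3.2

Fix $i$ and $b\in B_i$. If $\sigma_j=1$ for some $j\ne i$, then $x_a=1$ for some $a\in A_j$, and $a+b\in K$ by (1). Both sides of (2) equal $1$.

If all the $\sigma_j$ vanish, then $\zeta=U(0,0)=0$, and both sides equal $0$.

Otherwise $\sigma_i$ is the only nonzero selector, so $\zeta=U(x^{(i)},\pi_i)$. Both sides then equal the output of the $i$-th task at $b$. ∎

### A.3 Proof of Proposition 3.3

We first prove two lemmas. Let $L$ be a Hausdorff limit of nonempty sets $K_n\cap2\square$ with $K_n$ admissible, and put $Y=\partial L\cap\square$. A point of $Y$ is *smooth* if $L$ has exactly one outer unit normal there. Two points of $Y$ are *linked* if their midpoint is not in $\operatorname{int}L$. This relation is closed and symmetric. Linked points have a common outer unit normal, namely any normal at their midpoint.

**Lemma A.1.** *There are countably many hyperplanes such that the set $Y_0$ of points of $Y$ lying on none of them has the following property. If $D\ne3$, all points of $Y_0$ are smooth. If $D=3$, every nonsmooth point of $Y_0$ is linked to at most two other nonsmooth points of $Y_0$.*

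*Proof.* If $L$ has no interior, one hyperplane contains it. Assume that $L$ is a body.

*Case $D\ge4$.* Write $K_n=\{Q_n\le0\}$. If $Q_n=0$, replace it by $-1$. Normalize the coefficient vectors and pass to a subsequence, so that $Q_n$ tends to a nonzero convex polynomial $Q$. We have $Q\le0$ on $L$. Since $Q\ne0$, it follows that $Q(x_0)<0$ for some $x_0\in\operatorname{int}L$.

Every point of $2\square$ with $Q<0$ lies in $K_n$ for large $n$, hence in $L$. Segments from $x_0$ then show that $L=\{Q\le0\}\cap2\square$. At a point of $Y$ we have $Q=0$. There $\nabla Q\ne0$, because $Q$ is convex and $Q(x_0)<0$. So the point is smooth.

*Case $D\le3$.* For a proper face $F$ of $L$, let $N(F)$ be the normal cone at the points of its relative interior. Call $F$ *full* if $\dim F+\dim N(F)=D$. For a full face, the set $\operatorname{relint}F+N(F)$ has nonempty interior, and the nearest-point map onto $L$ sends it into $\operatorname{relint}F$. Distinct faces have disjoint relative interiors, so these sets are disjoint. Hence there are countably many full faces. We choose a hyperplane containing each of them.

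Let $p\in Y_0$ be nonsmooth. Its normal cone contains no line, since $L$ has interior, so it has dimension at least two. It does not have dimension $D$, since $\{p\}$ would be a full face. Therefore $D=3$, and the cone is generated by two independent vectors $u_1,u_2$.

Let $F_1,F_2$ be the faces exposed by $u_1,u_2$. Both contain $p$. Neither has dimension two, since such a face is full. Moreover $F_1\cap F_2=\{p\}$, since otherwise this intersection would be a segment with a two-dimensional normal cone, which is a full face.

Let $q\ne p$ be linked to $p$, with common normal $s_1u_1+s_2u_2$, where $s_1,s_2\ge0$. If both coefficients were positive, $q$ would lie in $F_1\cap F_2$. Hence the normal is a multiple of one $u_k$, and $q$ lies in the segment $F_k$. This segment contains $p$, so it is not full, and its relative interior consists of smooth points. If $q$ is nonsmooth, $p$ and $q$ are therefore the two endpoints of $F_k$. This leaves at most two choices for $q$. ∎

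The second lemma is a greedy coloring, in the spirit of the colorings of fixed-point-free maps in [1].

**Lemma A.2.** *Let $Z\subset\mathbb R^3$ be compact, with a closed symmetric relation in which every point is related to at most two other points. For every $\rho>0$, the set $Z$ is a finite union of compact sets of diameter at most $2\rho$, colored with $136$ colors, such that distinct sets of the same color are disjoint and no point of one is related to a point of the other.*

*Proof.* Take the closed cubes of a grid of side $\rho$, and divide them into eight classes by the parities of their coordinates. We give each class its own $17$ colors. Fix a class, and let $Z_1,\dots,Z_n$ be the nonempty traces of its cubes on $Z$. They are disjoint.

By induction on $h$, we cover $Z_h$ by compact subsets $Z_{h,1},\dots,Z_{h,17}$ such that every point lies in at most eight of them, and no point of $Z_{h,c}$ is related to a point of $Z_{h',c}$ with $h'<h$.

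Let $E_c$ be the set of points of $Z_h$ related to some point of $\bigcup_{h'<h}Z_{h',c}$. It is closed. A point of $Z_h$ has at most two neighbors in the earlier sets, and each neighbor has at most eight colors. So the point lies in at most $16$ of the sets $E_c$.

The sets $Z_h\setminus E_c$ thus form a relatively open cover of $Z_h$. By the Lebesgue number lemma, for a sufficiently fine grid, the trace of each closed cube on $Z_h$ lies in one of them. Assign such a color $c$ to each trace, and let $Z_{h,c}$ be the union of the traces of color $c$. A point lies in at most eight closed cubes, which completes the induction. ∎

We now prove the proposition. It is invariant under affine maps, so by (F3) we may assume that $R\subset\square$ and $\operatorname{vol}R\ge c_D$.

Suppose that it fails. For each $n$, choose a pair $(K_n,R_n)$ for which it fails with $\delta=1/n$ and $j_1=j_0+n$. Then $\partial K_n\cap R_n\neq\emptyset$. By (F4), we may assume that $K_n\cap2\square\to L$. We keep the notation $Y,Y_0$.

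Call a colored family of bounded sets *safe* if:

- the closure of a set of type $j$ has a convex hull of volume strictly less than $c_D2^{-j}$;
- points in the closures of two distinct sets of the same color have their midpoint in $\operatorname{int}L$.

By compactness, a finite safe family stays safe when its sets are replaced by sufficiently small open neighborhoods. We construct a safe open cover of $Y$ in three steps.

**Exceptional hyperplanes.** Let $H_1,H_2,\dots$ be the hyperplanes of Lemma A.1. Let $O_h$ be the intersection of $(-2,2)^D$ with an open slab around $H_h$, thin enough that $\operatorname{vol}O_h<c_D2^{-j_0-h}$. Give it the color $(j_0+h,1)$, which no other set will use. The set $Y_1=Y\setminus\bigcup_hO_h$ is compact and lies in $Y_0$.

**Points with a large normal cone.** Choose $\rho>0$ so that the intersection of $\square$ with any slab of width $6D\rho$ has volume less than $c_D2^{-j_0}$. Let $\nu(p)$ be the set of outer unit normals of $L$ at $p$. The graph of $\nu$ is closed, so
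$$
Z=\{p\in Y_1:\operatorname{diam}\nu(p)\ge\rho\}
$$
is compact. By Lemma A.1, it is empty unless $D=3$. When $D=3$, Lemma A.2 applies to the relation of being linked. It gives a finite safe cover of $Z$ with $136$ colors of type $j_0$. Replace its sets by small open neighborhoods, and remove these from $Y_1$. The remaining set $Y_2$ is compact, and $\operatorname{diam}\nu(p)<\rho$ on it.

**Points with a small normal cone.** Cover the unit sphere by the closed cubes $W$ of a grid of side $3\rho$. Color them by parity, using $2^D$ new colors of type $j_0$. Distinct cubes of the same color are at distance at least $3\rho$. The compact sets
$$
P_W=\{p\in Y_2:\nu(p)\cap W\ne\emptyset\}
$$
cover $Y_2$. If $p\in P_W$ and $q\in P_{W'}$ are linked, they have a common normal, so $\operatorname{dist}(W,W')<2\rho$. This proves the midpoint condition.

For the volume condition, fix a unit vector $u\in W$. For $p,q\in P_W$ and $u_p\in\nu(p)\cap W$,
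$$
u\cdot(q-p)\le(u-u_p)\cdot(q-p)\le3\rho\sqrt D\cdot2\sqrt D .
$$
So $P_W$ lies in a slab of width $6D\rho$. The family is safe, and we again replace its sets by small open neighborhoods.

**Conclusion.** These open sets cover the compact set $Y$. Extract a finite subcover $\mathcal O$, which is safe.

For large $n$, the family $\mathcal O$ also covers $\partial K_n\cap\square$. Otherwise, uncovered points $x_n\in\partial K_n\cap\square$ would have a subsequential limit $x\in L\cap\square$ outside $\bigcup\mathcal O$. By (F4), $x\notin\operatorname{int}L$. Hence $x\in Y$, a contradiction.

The midpoints between closures of distinct sets of $\mathcal O$ of the same color form a compact set $\Gamma\subset\operatorname{int}L$. Choose $\delta_0>0$ with $\Gamma+2\delta_0\square\subset\operatorname{int}L$. By (F4), this set lies in $K_n$ for large $n$. Since $R_n-R_n\subset2\square$, the traces of $\mathcal O$ on $\partial K_n\cap R_n$ satisfy both conclusions of the proposition, with margin $\delta_0$ and bounded types. For large $n$, this contradicts the choice of $(K_n,R_n)$. ∎

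### A.4 Proof of Proposition 3.4

Choose $j_0$ such that
$$
k_D\sum_{j\ge j_0}2^{-\varepsilon j}\le1, \tag{6}
$$
and take $\delta\le1$ and $j_1$ from Proposition 3.3. Write $g=2^J$.

**The tree.** Each node carries a body $R$, a set $P\subset\partial K\cap R$, and a word $w$ of colors. Let $|w|$ be the sum of the types in $w$. The root has $R=3M$, $P=\partial K\cap3M$ and the empty word. If this set $P$ is empty, there is nothing to prove.

A node with $|w|\ge J$ is a leaf. At any other node, apply Proposition 3.3 to $(K,R)$. Each piece $P'$ meeting $P$, of color $(j,k)$, gives a child. The child carries the set $P\cap P'$, the word $w$ followed by $(j,k)$, and a body $R'$ such that
$$
P'\subset R'\subset R,\qquad\operatorname{vol}R'=2^{-j}\operatorname{vol}R .
$$
Such a body exists among the sets $(1-t)\,\overline{\operatorname{conv}}\,P'+tR$, $0\le t\le1$, by continuity of the volume.

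The tree is finite, and the sets at its leaves cover $\partial K\cap3M$. At a leaf, $J\le|w|<J+j_1$ and $\operatorname{vol}R=2^{-|w|}\operatorname{vol}(3M)$.

No leaf word is a proper prefix of another. By (6) and Kraft's inequality, the sum of $2^{-\varepsilon|w|}$ over the distinct leaf words is at most $1$. Hence there are at most $2^{\varepsilon j_1}g^\varepsilon$ such words.

**The covering sets.** Put $\tau=\delta/12$. At a leaf $(R,P,w)$, the set $P$ lies in a translate of $R-R$. By (F1), it is covered by at most $(1+2/\tau)^D$ translates of $\tau(R-R)$ centered in $P$. These translates, over all leaves, are the sets $p_i+M_i$. We color each by the word of its leaf and its rank among the translates of that leaf. This uses $O(g^\varepsilon)$ colors.

Since $R\subset3M$, we have $M_i\subset6\tau M\subset M$. By (F3),
$$
\frac{(3\tau)^D2^{-j_1}}{g}\le\frac{\operatorname{vol}M_i}{\operatorname{vol}M}\le\frac{(12\tau)^D}{g}\le\frac1g,
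$$
which gives (3).

Two distinct indices $i,j$ of the same color come from distinct leaves with the same word. Let $R^*$ be the body at their last common ancestor. The points $p_i,p_j$ lie in distinct pieces of the same color at this node, so $\frac{p_i+p_j}2+\delta(R^*-R^*)\subset K$. Both $M_i$ and $M_j$ lie in $\tau(R^*-R^*)$, and $4\tau\le\delta$. This gives (4).

**Their number.** Sets $p_i+M_i$ and $p_j+M_j$ of the same color are disjoint. Otherwise $p_i-p_j\in M_i+M_j$, and then
$$
p_i\in\frac{p_i+p_j}2+\frac12(M_i+M_j)\subset\operatorname{int}K
$$
by (4), although $p_i\in\partial K$. All the sets lie in $4M$. By (3), each color is therefore used $O(g)$ times. All implied constants depend only on $D$ and $\varepsilon$. ∎

### A.5 Proof of Proposition 3.5

We use induction on $D$, and then on $N$. For $D=0$, a task has one entry and needs one gate. For bounded $N$, we use $y_b=\bigvee_a(x_a\wedge\pi_{ab})$.

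Let $D\ge1$ and $\varepsilon=\eta/2$, and take $C$ from Proposition 3.4. Let $g$ be a power of two, to be fixed at the end in terms of $D$ and $\eta$. Put
$$
\rho=\frac1{2DCg},\qquad N'=\Big\lfloor\frac{10^DN}g\Big\rfloor .
$$

Each output of $U_{D,N}$ is the union of contributions from three parts. All parts are fed and read through routers, so the program can switch off any unused component. Call $M$ *thick* if every translate of $\rho M$ meets $\mathbb Z^D$, and *thin* otherwise. Part 1 handles thin bodies. Parts 2 and 3 together handle thick bodies.

**Part 1: thin bodies.** By (F5), there is a nonzero $w\in\mathbb Z^D$ with $|w\cdot a|\le f_D/\rho$ on $M$. Split $\Lambda$ into $O(1/\rho)$ layers according to the integer $w\cdot a$, and put $H=w^\perp$.

For two nonempty layers $A,B$, choose $\alpha\in A$ and $\beta\in B$. Both $A-\alpha$ and $B-\beta$ lie in $\Lambda'=2M\cap H\cap\mathbb Z^D$. Up to translation, $(A,B,K)$ is therefore a restriction of
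$$
\big(\Lambda',\ \Lambda',\ (K-\alpha-\beta)\cap H\big).
$$
In a basis of the lattice $H\cap\mathbb Z^D$, this is a task of the required form in dimension $D-1$.

By (F1), $2M$ is covered by $9^D$ translates of $M/2$. Each contains at most $N$ lattice points, because their differences lie in $\Lambda$. So $|\Lambda'|\le9^DN$, and $O(\rho^{-2})$ copies of $U_{D-1,9^DN}$ handle all pairs of layers.

**Part 2: sums deep inside $K$.** By (F1), cover $M$ by $O(\rho^{-D})$ translates of $\rho M/4$. For each pair $E,E'$ of these cells with $E+E'\subset K$, send $\bigvee_{a\in\Lambda\cap E}x_a$ to every output in $\Lambda\cap E'$. Only pairs with $a+b\in K$ contribute. Every pair with $a+b+\rho M\subset K$ does contribute, since cells containing $a$ and $b$ have their sum inside this set.

**Part 3: sums near the boundary.** Let $M$ be thick, and take the sets $p_i+M_i$ of Proposition 3.4. By (F2) and (3), $\rho M\subset M_i$ for every $i$.

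*Anchors.* There is a set $\mathcal A$ of $O(g\log g)$ points such that
$$
M\subset\mathcal A+M_i\quad\text{for every } i, \tag{7}
$$
with an implied constant depending only on $D$ and $\varepsilon$.

To see this, use (F1) to cover $M$, for each $i$, by at most $(1+4/\rho)^D$ translates of $M_i/2$ centered in $M$. There are $g^{O(1)}$ translates in all. Each lies in $2M$ and occupies at least a fraction $4^{-D}/(Cg)$ of its volume. By the union bound, $O(g\log g)$ independent uniform points of $2M$ meet all of them with positive probability. Such points satisfy (7).

*Tasks.* For each $i$ and each $m\in\mathcal A$, put
$$
A_{i,m}=\Lambda\cap\Big(\frac{p_i}2+m+2M_i\Big),\qquad B_{i,m}=\Lambda\cap\Big(\frac{p_i}2-m+2M_i\Big).
$$
These tasks contain every pair that Part 2 may have missed. Indeed, let $a,b\in\Lambda$ satisfy $a+b\in K$ and $a+b+\rho M\not\subset K$. The convex set $a+b+\rho M\subset3M$ then meets $\partial K$. Hence $a+b\in p_i+2M_i$ for some $i$. By (7), $(a-b)/2\in m+M_i$ for some $m\in\mathcal A$. It follows that $(a,b)\in A_{i,m}\times B_{i,m}$.

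*One program for each $i$.* By thickness, we can choose lattice points
$$
z_i\in p_i+M_i,\qquad\alpha_{i,m}\in\frac{p_i}2+m+M_i .
$$
Put $\beta_{i,m}=z_i-\alpha_{i,m}$, which lies in $p_i/2-m+2M_i$. Both $A_{i,m}-\alpha_{i,m}$ and $B_{i,m}-\beta_{i,m}$ lie in $\Lambda_i=4M_i\cap\mathbb Z^D$. Up to translation, $(A_{i,m},B_{i,m},K)$ is therefore a restriction of $(\Lambda_i,\Lambda_i,K-z_i)$. The latter task does not depend on $m$.

Thickness also gives a measurable fundamental domain $\Phi\subset\rho M$ of $\mathbb Z^D$. Since $\rho\le1/2$, we have $M/2\subset\Lambda+\Phi$, so $\operatorname{vol}M\le2^DN$. Since $\Lambda_i+\Phi\subset5M_i$, (3) gives
$$
|\Lambda_i|\le5^D\operatorname{vol}M_i\le10^DN/g .
$$
Thus a single program $\pi_i$ makes $U_{D,N'}$ execute $(A_{i,m},B_{i,m},K)$ for every $m$. The program of $U_{D,N}$ contains each $\pi_i$ once.

*Folding.* Fix a color and an anchor $m$. For distinct $i,j$ of that color, (4) gives
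$$
A_{i,m}+B_{j,m}\subset\frac{p_i+p_j}2+2M_i+2M_j\subset K .
$$
By Lemma 3.2, one copy of $U_{D,N'}$ handles all these tasks. By (2), it accounts for all their pairs with $a+b\in K$, and for no pair with $a+b\notin K$. Hence Parts 2 and 3 together compute $(\Lambda,\Lambda,K)$ exactly.

*Fixed wiring.* We provide the maximal numbers of colors, anchors and indices $i$. Each copy of $U_{D,N'}$ has one input router and one output router for every index. The routers of the indices that do not have its color are switched off, so their selectors vanish. The wiring then depends only on $D,N$ and $\eta$.

**Size and depth.** The number of copies of $U_{D,N'}$ and the number of programs $\pi_i$ are both at most $\kappa=C'g^{1+\varepsilon}\log g$, where $C'$ does not depend on $g$. Since $\eta=2\varepsilon$, we can fix $g$ such that
$$
10^D/g\le\tfrac12,\qquad\kappa\,(10^D/g)^{1+\eta}\le\tfrac12. \tag{8}
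$$
From now on, implied constants may depend on $g$. The number of routers is bounded. Let $P(N)$ be the number of program inputs and $T(N)$ the number of gates. The induction hypothesis on $D$ gives
$$
P(N)\le\kappa P(N')+O(N^{1+\eta}),\qquad T(N)\le\kappa T(N')+O(P(N'))+O(N^{1+\eta}).
$$
The term $O(P(N'))$ pays for the selection of programs in Lemma 3.2. By (8), the first inequality gives $P(N)=O(N^{1+\eta})$. The second then gives $T(N)=O(N^{1+\eta})$.

The recursive copies work in parallel. The depth is therefore at most $O(\log N)$ plus the larger of the depths of $U_{D,N'}$ and $U_{D-1,9^DN}$. Since $N'\le N/2$, it is $O(\log^2N)$. ∎

### A.6 Proof of Theorem 2.3

Write $S=K\cap\mathbb Z^D$ with $K$ admissible. Apply Proposition 3.5 with $M=[-3r,3r]^D$, $N=(6r+1)^D$ and $\eta=\varepsilon/D$, and set $x_a=X(-a)$. For $z\in\{0,\dots,2r-1\}^D$ and $s\in S$, the point $a=s-z$ lies in $M$. Hence the output at $z$ is $(X\oplus S)(z)$.

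Fix the program, set the irrelevant inputs to $0$, and propagate the constants. This leaves a circuit with $O(r^{D+\varepsilon})$ gates and depth $O(\log^2r)$. The dual of the circuit for $-S$ computes the erosion. ∎

### A.7 Proof of Proposition 4.2

Let $\ell$ be a power of two with $r\le\ell<2r$. Tile $\mathbb Z^D$ by cubes of side $\ell$, each with $n=\ell^D$ pixels. By Theorem 2.3, the outputs on one tile are computed by a circuit of size $O(nr^{\varepsilon/2})$ and depth $O(\log^2r)$. It only needs the pixels of the $3^D$ surrounding tiles. Translating the image by the vectors of $\ell\{-1,0,1\}^D$ brings these pixels into the tile, in $3^D$ channels.

Insert binary trees and chains of copy nodes to make the circuit layered, with fan-out at most two. It now has $O(\log^3r)$ layers, each with $O(nr^{\varepsilon/2})$ nodes. We store one layer in $w=O(r^{\varepsilon/2})$ channels, where $w$ is a power of two. Each node occupies one slot, that is, one pixel of one channel, in every tile.

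To compute the next layer, duplicate the channels. Then permute the $2wn$ slots of each tile so that the arguments of each new node sit at the same pixel of two channels $c$ and $c+w$. Masks select, pixel by pixel, their union, their intersection, or a copy of the first. A last permutation puts the outputs in place.

By (F6), each permutation has $O(\log r)$ stages. The address bit used by a stage belongs either to the channel number or to a coordinate of the pixel. In both cases, each new channel is a union of at most three old channels, each translated by less than $\ell$ and intersected with an $\ell$-periodic mask. The total number of operations is $O(w\log^4r)=O(r^\varepsilon)$. ∎

### A.8 Proof of Proposition 5.1 and Theorem 2.4

Take a circuit computing the dilation by $S$ on a window $\Omega$. Call $(x,z)$ a *vertex pair* if $z\in\Omega$ and $z-x\in V$. There are $|V||\Omega|$ vertex pairs.

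Each node $u$ of the circuit, input or gate, computes an increasing Boolean function of the image. Let $E(u)$ be the set of vertex pairs $(x,z)$ such that
$$
u(\{x\})=1,\qquad u\big(\mathbb Z^D\setminus(z-S)\big)=0 .
$$

**Meeting times.** Let $(x,z)$ and $(x',z')$ be distinct elements of $E(u)$, and put $v=z-x$ and $v'=z'-x'$. Since $u$ is increasing, $x'\in z-S$ and $x\in z'-S$. So $z-x'$ and $z'-x$ belong to $S$, and their sum is $v+v'$. By (5),
$$
x-x'=\theta(v'-v)\quad\text{for some }\theta\in[0,1].
$$
If $v=v'$, the two pairs coincide. Hence $v\ne v'$ and $\theta$ is unique. We call it the meeting time of the two pairs.

For three distinct elements of $E(u)$, adding these relations gives
$$
\theta_{12}(v_2-v_1)+\theta_{23}(v_3-v_2)=\theta_{13}(v_3-v_1).
$$
The points $v_1,v_2,v_3$ are not collinear, so $\theta_{12}=\theta_{23}=\theta_{13}$. Thus, when $|E(u)|\ge2$, all pairs of its elements have the same meeting time $\theta(u)$.

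At the output for $z$, the set $E(u)$ contains every $(z-v,z)$ with $v\in V$, so $\theta(u)=1$. At the input for $x$, all elements of $E(u)$ have first coordinate $x$, so $\theta(u)=0$ whenever it is defined.

**Counting wires.** Fix a vertex pair $e=(x,z)$. If $e\in E(u)$ for a gate $u$, then $e\in E(u')$ for one of its arguments $u'$. At a $\vee$ gate, take an argument equal to $1$ on $\{x\}$. At a $\wedge$ gate, take an argument equal to $0$ on $\mathbb Z^D\setminus(z-S)$. This gives a path from the output for $z$ to an input, with $e\in E(u)$ at every node.

Suppose that every wire $(u',u)$ of the path satisfies $|E(u')\cap E(u)|\ge2$. Then $\theta$ is defined and constant along the path, which is impossible. So some wire satisfies $E(u')\cap E(u)=\{e\}$. Distinct vertex pairs give distinct wires, and each gate has two incoming wires. The circuit therefore has at least $|V||\Omega|/2$ gates. This proves Proposition 5.1.

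**The cyclic polytope.** Let $k=\lfloor r^{1/4}\rfloor$ and
$$
\gamma(t)=(t,t^2,t^3,t^4,0,\dots,0),\qquad V=\{\gamma(t):t\in\mathbb Z,\ |t|\le k\},\qquad S=\operatorname{conv}V\cap\mathbb Z^D .
$$
The SE $S$ is convex and has radius at most $r$. No three points of $V$ are collinear, since their first two coordinates lie on a parabola.

Let $v=\gamma(t_1)$ and $v'=\gamma(t_2)$ belong to $V$. There is an affine function $\lambda$ with $\lambda(\gamma(t))=(t-t_1)^2(t-t_2)^2$. It is nonnegative on $\operatorname{conv}V$, and vanishes there exactly on $[v,v']$. If $s,s'\in S$ and $s+s'=v+v'$, then $\lambda(s)+\lambda(s')=0$, so $s\in[v,v']$. Hence (5) holds, and $\operatorname{cost}(S)\ge(2k+1)/2$. ∎

### A.9 Proof of Proposition 5.2

**First item.** For a finite nonempty $A\subset\mathbb Z^2$, let $e(A)$ be the number of edges of its convex hull, counting $0$ for a point and $2$ for a segment.

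Every edge normal of a Minkowski sum is an edge normal of a summand, so $e(A+B)\le e(A)+e(B)$. Every vertex of $\operatorname{conv}(A\cup B)$ is a vertex of $\operatorname{conv}A$ or of $\operatorname{conv}B$, so $e(A\cup B)\le e(A)+e(B)+2$. An expression for $S$ therefore contains at least $e(S)/2$ unions. Balog and Bárány [5] proved that the convex hull of the lattice points in the centered disk of radius $r$ has $\Theta(r^{2/3})$ vertices.

**Second item.** There are $\Theta(r^{2/3})$ primitive integer vectors in $[1,r^{1/3}]^2$. For each subset $\mathcal U$ of them, the lattice polygon $\sum_{u\in\mathcal U}[0,u]$ lies in $[0,r]^2$. Its edge directions determine $\mathcal U$. This gives $2^{\Omega(r^{2/3})}$ distinct convex SEs, hence as many distinct dilations.

There are at most $(sr)^{O(s)}$ networks without masks that have at most $s$ operations and translations in $[-r^c,r^c]^2$. Some of these dilations therefore need $s=\Omega(r^{2/3}/\log r)$. ∎
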